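# Partial least squares, overlapping bands and the number of latent variables: sharp lower bounds for totally positive spectra

Claude

*Autonomous unpublished manuscript*

Under Beer's law with one analyte, $k$ interferents and white noise, population partial least squares (PLS) reaches its optimal error after at most $k+1$ latent variables. We determine how far this bound can be improved when the pure spectra form a strictly totally positive matrix, as Gaussian bands of a common width do, and the concentrations are uncorrelated. Our lower bounds hold for every such system and survive wavelength selection. If $k_-$ interferents lie on one side of the analyte and $k_+$ on the other, and at least $k+1$ wavelengths are kept, then PLS needs at least $1+\max(k_-,k_+)$ latent variables. Suitable concentration variances attain this number. With $a$ latent variables, the regression vector changes sign at most $2a-2$ times. It also predicts no better than noise-free least squares on the best $2a$ adjacent wavelengths, and $2a$ cannot be replaced by $2a-1$. Finally, we consider an analyte in the middle of equally spaced Gaussian bands, $\rho$ per standard deviation, with equal heights and concentration variances. As first the number of bands and then $\rho$ tend to infinity, explaining a fixed fraction $0<\gamma<1$ of the analyte variance takes $(\pi^2/4+o(1))\gamma^2\rho^2$ latent variables, given noise-free data and the best choice of wavelengths.

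## 1. INTRODUCTION

Partial least squares (PLS) is a standard method for predicting the concentration of an analyte from the spectrum of a mixture. Its main tuning parameter is the number of latent variables, and wavelength selection and weighting are often used in the hope of keeping this number small.

Nadler and Coifman [1] analyzed PLS under the linear mixture model given by Beer's law. For $k$ interferents they showed that at most $k+1$ latent variables give the net analyte signal in the absence of noise, and the optimal regression vector for an infinite training set with white noise. They also noted that fewer may suffice. In one of their examples, a component that does not overlap the analyte still costs a latent variable, because it overlaps another interferent. Discarding some wavelengths removes that cost. This raises the question of how many latent variables are forced by the overlap of the bands, whatever the variances and whichever wavelengths are used.

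The general theory of PLS answers such questions in terms of eigenvalues. The number of latent variables needed equals the number of eigenspaces of the predictor covariance that are relevant to the response [2,3], and clustering of the eigenvalues gives upper bounds on the error [4]. However, the eigenspaces change with every choice of wavelengths and variances. The classical lower bounds for Krylov methods [5] concern a worst-case matrix, and so do not apply to a given chemical system.

In this paper we prove lower bounds for every system in a physically defined class, namely those whose matrix of pure spectra is totally positive. Examples are Gaussian bands of a common width, at arbitrary distinct positions, and exponential decays with distinct lifetimes. We work with an infinite training set and white noise, possibly of zero variance. The concentrations are uncorrelated or, more generally, have a totally nonnegative covariance matrix.

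We obtain four results. First, each latent variable after the first allows the regression vector at most two more sign changes. Second, for linearly independent spectra, the least number of latent variables that reaches the optimal error, minimized over the concentration variances, is exactly $1+\max(k_-,k_+)$. Here $k_-$ and $k_+$ count the interferents on the two sides of the analyte. The bound $k+1$ is thus always correct within a factor of two, and is exact when the analyte is the outermost band. Third, PLS with $a$ latent variables is never better than noise-free least squares on the best $2a$ adjacent wavelengths. Fourth, for a long sequence of equally spaced Gaussian bands with equal variances, the best attainable explained variance grows like $\sqrt a$ until it approaches one. We find the sharp constant in this law.

Sign patterns of PLS have been studied by Butler and Denham [6] and by Foschi [7], who uses total positivity. Those results concern shrinkage factors along the principal axes, whereas ours concern the wavelength axis and the prediction error. Our tools come from the classical theory of total positivity [8–10], and the lower bound in Theorem 2 is a short consequence of its interlacing theorem. The optimality of adjacent wavelengths is in the spirit of the comparison theorem of Pinkus and Smith [11]. A reduction from few sign changes to few terms, in a different extremal problem, appears in Reference [12, Lemma 6.6]. The averaging step in Theorem 4 is due to Borwein and Erdélyi [13].

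Section 2 recalls PLS and Section 3 describes the model. Section 4 treats sign changes and the exact number of latent variables, and Section 5 bounds the prediction error. Examples follow in Section 6 and a summary in Section 7.

## 2. THE PLS ALGORITHM

### 2.1. Notation

Vectors are written in boldface, a prime on a vector or matrix denotes transposition, and $\mathbf e_i$ is a coordinate vector. The submatrix of $A$ with rows $I$ and columns $J$ is $A[I,J]$.

After its zeros are deleted, a vector $\mathbf f$ splits into maximal *runs* of equal sign. We write $N(\mathbf f)$ for their number, so a nonzero vector has $N(\mathbf f)-1$ sign changes.

### 2.2. The Krylov form of PLS

For centered $(\mathbf x,y)$, let $\Sigma=\mathrm{Cov}(\mathbf x)$ and $\mathbf b=\mathbb E\{\mathbf xy\}$. Population PLS with $a$ latent variables returns the vector $\boldsymbol\beta_a$ that minimizes $\mathbb E\{(y-\boldsymbol\beta\cdot\mathbf x)^2\}$ over the Krylov space

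$$\mathcal K_a=\mathrm{Span}\{\mathbf b,\Sigma\mathbf b,\dots,\Sigma^{a-1}\mathbf b\}$$

(see References [2,3]). We denote this minimum by $\mathrm{MSEP}_a$ and put $R_a^2=1-\mathrm{MSEP}_a/\mathrm{Var}(y)$.

Let $m$ be the smallest $a$ for which $\boldsymbol\beta_a$ is optimal among all linear predictors. Then $m$ is the dimension at which the spaces $\mathcal K_a$ stop growing [2,3].

## 3. A MODEL OF OVERLAPPING BANDS

We number the components $i=-k_-,\dots,k_+$, with $k=k_-+k_+$. Their centered concentrations form a vector $\mathbf u$ with positive definite covariance $C$, and the analyte is $y=u_0$. We call it *outermost* if $k_-=0$ or $k_+=0$. The pure spectra $\mathbf v_i$, recorded at wavelengths $\omega_1<\dots<\omega_p$, are the columns of $V$. The input to PLS is

$$\mathbf x=WV\mathbf u+\sigma\boldsymbol\xi \tag{1}$$

where $\sigma\ge0$, and $\boldsymbol\xi$ is centered, has identity covariance and is uncorrelated with $\mathbf u$. The matrix $W$ is a pretreatment, which may be chosen with full knowledge of $V$, $C$ and $a$. For $W=I$ this is the model of Reference [1].

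On the original wavelength axis the regression vector is $\mathbf r_a=W'\boldsymbol\beta_a$. Its error is

$$\mathrm{MSEP}_a=\mathcal E(\mathbf r_a)+\sigma^2\|\boldsymbol\beta_a\|^2,\qquad \mathcal E(\mathbf r)=(V'\mathbf r-\mathbf e_0)'\,C\,(V'\mathbf r-\mathbf e_0) \tag{2}$$

Let $G=V'W'WV$ be the matrix of spectral overlaps. We have $\mathbf b=WVC\mathbf e_0$, and the term $\sigma^2I$ in $\Sigma$ does not affect the Krylov spaces. Therefore

$$\mathcal K_a=WVC\;\mathrm{Span}\{\mathbf e_0,(GC)\mathbf e_0,\dots,(GC)^{a-1}\mathbf e_0\} \tag{3}$$

### 3.1. Total positivity

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *strictly totally positive* (STP) if they are all positive. Products of TN matrices are TN by the Cauchy–Binet formula.

For increasing $\omega_j$ and $t_i$, the matrix $(e^{\omega_jt_i})$ is STP [9]. Hence $V$ is STP for exponential decays, and for the Gaussian bands

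$$V_{ji}=\exp[-(\omega_j-t_i)^2/2] \tag{4}$$

This remains true if the bands are given arbitrary positive heights.

**Throughout Sections 4 and 5 we assume that $C$ and $W$ are TN.** The condition on $C$ holds for uncorrelated concentrations with arbitrary variances. The condition on $W$ holds for wavelength selection, nonnegative weighting, binning and Gaussian smoothing. Since the noise in (1) is white after pretreatment, the model covers:

- any selection of wavelengths, at any level of white noise;
- weights that equalize the variances of uncorrelated noise;
- any TN pretreatment of noise-free spectra, including autoscaling.

### 3.2. Two classical facts

We write $\mathbf f\in\mathcal P_n$ if the indices can be cut into $n$ consecutive, possibly empty, blocks on which $\mathbf f$ is alternately nonnegative and nonpositive, starting with nonnegative. Equivalently, either $N(\mathbf f)<n$, or $N(\mathbf f)=n$ and the first run is positive.

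Changing one coordinate of a vector in $\mathcal P_n$ gives a vector in $\mathcal P_{n+2}$, as one sees by cutting its block into three. In particular, such a change increases $N$ by at most two. Changing the first or last coordinate increases $N$ by at most one.

**Lemma 1** (variation diminishing [9, Chapter 5], [10, Chapter 3])

(a) A TN matrix $A$ maps $\mathcal P_n$ into $\mathcal P_n$. In particular, $N(A\mathbf f)\le N(\mathbf f)$.

(b) If $A$ is STP and $\mathbf 0\ne\mathbf f\in\mathcal P_n$, there are no indices $j_1<\dots<j_n$ with $(-1)^l(A\mathbf f)_{j_l}\ge0$ for all $l$. In particular, for every $\mathbf f\neq\mathbf 0$, the vector $A\mathbf f$ has fewer than $N(\mathbf f)$ zeros.

A square matrix is *oscillatory* if it is nonsingular and TN, and its entries immediately above and below the diagonal are positive. The *nodes* of a vector are the zeros of the polygonal line through its coordinates.

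**Lemma 2** (Gantmacher and Krein [8, Chapter II])

The product of an oscillatory matrix and a nonsingular TN matrix, in either order, is oscillatory. An oscillatory matrix has simple positive eigenvalues. If these are listed in decreasing order, the $j$th eigenvector has exactly $j-1$ nodes, and the nodes of consecutive eigenvectors strictly interlace. The coordinates of the last eigenvector are nonzero and alternate in sign.

## 4. ANALYSIS OF THE REGRESSION VECTOR

### 4.1. Sign changes

Consider first two latent variables, with $W=I$ and $C=\mathrm{diag}(c_i)$. By (3), for some scalars $\alpha_1$ and $\alpha_2$,

$$\mathbf r_2=\alpha_1\mathbf v_0+\alpha_2\sum_{i\ne0}c_i(\mathbf v_i\cdot\mathbf v_0)\mathbf v_i$$

For nonnegative spectra, all interferents thus enter with the same sign. In contrast, the net analyte signal is proportional to $VG^{-1}\mathbf e_0$, whose coefficients alternate in sign when $G$ is STP. The next theorem limits the rate at which PLS can build up this alternation.

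**Theorem 1**

If $V$ is TN, then $N(\mathbf r_a)\le2a-1$. If the analyte is also outermost, then $N(\mathbf r_a)\le a$.

**Proof**

By (3), $\mathbf r_a=W'WVC\mathbf f$ with $\mathbf f=\sum_{j<a}s_j(GC)^j\mathbf e_0$. Horner's rule gives $\mathbf f=\mathbf f_a$, where

$$\mathbf f_1=s_{a-1}\mathbf e_0,\qquad \mathbf f_{j+1}=GC\mathbf f_j+s_{a-1-j}\mathbf e_0$$

We have $N(\mathbf f_1)\le1$. Multiplication by the TN matrix $GC$ does not increase $N$. Adding a multiple of $\mathbf e_0$ increases it by at most two, or by at most one for an outermost analyte. The final multiplication by the TN matrix $W'WVC$ does not increase it. □

### 4.2. The least possible number of latent variables

The next result depends on the spectra only through $G$. This matrix is oscillatory if $V$ is TN, the pretreated spectra are linearly independent, and each overlaps the next. By the Cauchy–Binet formula, it is STP if $V$ is STP and $W$ keeps at least $k+1$ wavelengths with positive weights.

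**Theorem 2**

(a) If $G$ is oscillatory, then for every positive definite TN covariance $C$ and every $\sigma\ge0$,

$$m\ge1+\max(k_-,k_+)$$

(b) If $G$ is STP, equality holds for some positive diagonal $C$.

**Proof**

(a) The matrix $CG$ is oscillatory. Let $\boldsymbol\psi_1,\dots,\boldsymbol\psi_{k+1}$ be its eigenvectors, ordered as in Lemma 2. They are the left eigenvectors of $GC$. Since the eigenvalues are simple and $WVC$ is injective, (3) gives

$$m=\#\{j:\boldsymbol\psi_j\cdot\mathbf e_0\ne0\} \tag{5}$$

Let $n_j$ be the number of nodes of $\boldsymbol\psi_j$ strictly to the left of index $0$. By strict interlacing, $n_{j+1}$ is at least the number of nodes of $\boldsymbol\psi_j$ at or to the left of $0$. Thus $n_{j+1}\ge n_j$, with strict inequality whenever $\boldsymbol\psi_j$ vanishes at $0$.

Now $n_1=0$, $n_{k+1}=k_-$, and $\boldsymbol\psi_{k+1}$ does not vanish at $0$. Hence at most $k_-$ eigenvectors vanish there. Counting nodes on the right gives the bound $k_+$ in the same way. By (5), $m\ge k+1-\min(k_-,k_+)$, as claimed.

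(b) Reversing the order of the components if necessary, assume $k_-\le k_+$. If $k_-=0$, every positive diagonal $C$ gives $m=k+1$. Otherwise we construct $k_-$ eigenvectors that vanish at $0$.

Put $c_i=\varepsilon^{|i|}/\mu_i$, where $\mu_i=1$ for $i=0$ and for $i>k_-$, and the other $\mu_i$ are unknown. For each $j=1,\dots,k_-$ we seek a vector $\mathbf f=\mathbf f^{(j)}$ with $f_0=0$, $f_j=1$ and $CG\mathbf f=\varepsilon^j\mathbf f$. For $\varepsilon>0$ the last condition reads

$$(G\mathbf f)_i=\varepsilon^{j-|i|}\mu_if_i\quad(|i|\le j),\qquad \mu_if_i=\varepsilon^{|i|-j}(G\mathbf f)_i\quad(|i|>j) \tag{6}$$

Each $j$ contributes $k+1$ polynomial equations. It also contributes $k+1$ unknowns, namely $\mu_{\pm j}$ and the $k-1$ free coordinates of $\mathbf f^{(j)}$.

We first solve (6) at $\varepsilon=0$. Let $I=\{i:|i|<j\}$ and $J=\{i:0<|i|\le j\}$. Take $\mathbf f$ supported on $J$ and in the null space of the $(2j-1)\times2j$ matrix $G[I,J]$. By Cramer's rule its $2j$ entries are nonzero and alternate in sign. Normalizing $f_j=1$ therefore gives $f_{-j}<0$. Cofactor expansion gives

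$$(G\mathbf f)_{\pm j}=\pm\frac{\det G[I\cup\{\pm j\},J]}{\det G[I,J\setminus\{j\}]}$$

Hence $\mu_{\pm j}=(G\mathbf f)_{\pm j}/f_{\pm j}$ are positive, and (6) holds.

Next we linearize the whole system in its unknowns at this solution. For each $j$, the equations with $|i|>j$ force $\delta f_i=0$, because $f_i=0$ and $\mu_i>0$. The equations with $|i|<j$ then force $\delta\mathbf f=\mathbf 0$, because $G[I,J\setminus\{j\}]$ is nonsingular. The remaining two equations give $\delta\mu_{\pm j}=0$.

The Jacobian is therefore nonsingular. For small $\varepsilon>0$, the implicit function theorem gives a solution of (6) with all $\mu_i>0$. The eigenvalues $\varepsilon^j$ are distinct, so (5) yields $m\le k+1-k_-=1+k_+$. □

Under these assumptions, the best that a choice of variances can do is to save one latent variable for each pair of interferents on opposite sides of the analyte.

## 5. THE PREDICTION ERROR WITH FEW LATENT VARIABLES

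Theorem 2 concerns exact optimality and leaves open how large the error is at earlier steps. We now bound that error from below, uniformly in $W$ and $\sigma$.

### 5.1. Comparison with adjacent wavelengths

**Lemma 3**

Let $V$ be STP and $M\ge1$. The minimum of $\mathcal E$ over $\{\mathbf r:N(\mathbf r)\le M\}$ is attained at a vector supported on at most $M+1$ adjacent wavelengths. For an outermost analyte, $M$ adjacent wavelengths suffice.

**Proof**

The feasible set is a finite union of closed orthants. Its image under $V'$ is closed, so a minimizer $\mathbf r$ exists. We may assume $\mathbf r\ne\mathbf 0$. Put $n=N(\mathbf r)$ and $\mathbf z=V'\mathbf r-\mathbf e_0$.

Suppose first that $\mathbf z=\mathbf 0$. Then $V'\mathbf r$ has $k$ zeros, so Lemma 1(b) gives $k+1\le n\le\min(M,p)$. Any $k+1$ adjacent rows of $V$ form a nonsingular matrix. These wavelengths therefore support a feasible vector with zero error.

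Now let $\mathbf z\ne\mathbf 0$. Changing the signs of both $\mathbf r$ and the target $\mathbf e_0$ if necessary, assume that the first run of $\mathbf r$ is positive. By Lemma 1(a), $V'\mathbf r\in\mathcal P_n$, and so $\mathbf 0\ne C\mathbf z\in\mathcal P_{n+2}$. Lemma 1(b) thus applies to

$$\mathbf g=VC\mathbf z=\tfrac12\nabla\mathcal E(\mathbf r)$$

If $r_j\ne0$, or if $j$ lies between two consecutive runs, a small change in $r_j$ of either sign leaves $N(\mathbf r)$ unchanged. Minimality gives $g_j=0$ at all such indices.

Suppose that $r_j=0$ at an index between two support points of the $l$th run. We may move $r_j$ in the direction of the sign of that run, so $(-1)^{l-1}g_j\ge0$. Take $j$, these two support points, and one support point from every other run. Among these $n+2$ indices, $j$ is in position $l+1$, and $\mathbf g$ vanishes at all the others. This contradicts Lemma 1(b).

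Hence $\mathbf g$ vanishes at every index from the first support point of $\mathbf r$ to the last. By Lemma 1(b), it has at most $N(C\mathbf z)-1\le n+1$ zeros. For an outermost analyte, $N(C\mathbf z)\le n+1$, so it has at most $n$ zeros. □

Let $\mathcal E_n$ be the minimum of $\mathcal E$ over vectors supported on at most $n$ adjacent wavelengths. This is the error of noise-free least squares on the best window of that length.

**Theorem 3**

Let $V$ be STP. For every TN pretreatment $W$ and every $\sigma\ge0$,

$$\mathrm{MSEP}_a\ge\mathcal E_{2a} \tag{7}$$

For each $a$ there is a system in which $\mathrm{MSEP}_a=\mathcal E_{2a}<\mathcal E_{2a-1}$. If the analyte is outermost, then $\mathrm{MSEP}_a\ge\mathcal E_a$, with equality for $\sigma=0$ and a suitable selection of wavelengths.

**Proof**

Both inequalities follow from (2), Theorem 1 and Lemma 3. For an outermost analyte, equality holds when $\sigma=0$ and $W$ selects the best window of at most $a$ wavelengths, since then $m\le a$.

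For the sharpness of (7), take $2a+1$ bands (4) and $p=2a$ wavelengths, both placed symmetrically about the analyte. Let $C=I$, $W=I$ and $\sigma=0$. Reflection of the wavelength axis commutes with $\Sigma$ and fixes $\mathbf b$. All Krylov vectors thus lie in the $a$-dimensional space of even vectors, so $m\le a$. Since the rows of $V$ are independent, $\mathbf r_a$ is the unique minimizer of $\mathcal E$, and $\mathrm{MSEP}_a=\mathcal E_{2a}$.

If $\mathcal E_{2a-1}=\mathcal E_{2a}$, one end coordinate of $\mathbf r_a$ vanishes, and by symmetry both do. Then $N(\mathbf r_a)\le2a-2$, so $\mathbf z=V'\mathbf r_a-\mathbf e_0$ has at most $2a$ runs. Also $\mathbf z\ne\mathbf 0$, since zero error requires at least $k+1$ runs. However, minimality gives $V\mathbf z=\mathbf 0$, a vector with $2a$ zeros. This contradicts Lemma 1(b). □

The bound (7) is positive whenever $2a\le k$. Using the full spectrum can still help by averaging noise. For the removal of interferences, however, each latent variable is worth at most two wavelengths.

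### 5.2. Gaussian bands

We now take the bands (4), with $t_0=0$, and allow any finite set of wavelengths. For $\theta\in\mathbb R$, let $\mathcal H_\theta$ be the space of functions

$$h(t)=P(t)e^{-(t-\theta)^2/2},\qquad \deg P\le2a-2$$

where $P$ is a real polynomial. Define

$$\tau(\theta)=\sup_{h\in\mathcal H_\theta,\;h(0)\ne0}\ \frac{h(0)^2}{\sum_ih(t_i)^2} \tag{8}$$

**Lemma 4**

If $C=\mathrm{diag}(c_i)$ with $c_i\ge c_0$ for all $i$, then $R_a^2\le\sup_\theta\tau(\theta)$.

**Proof**

Put $M=2a-1$. If $k+1\le M$, interpolation gives $\tau=1$, so assume $k+1>M$. Let $\boldsymbol\varphi(\omega)$ be the vector with entries $e^{-(\omega-t_i)^2/2}$.

Adding wavelengths with zero coefficients changes neither $N(\mathbf r_a)$ nor $\mathcal E(\mathbf r_a)$. Embed the given wavelengths in a sequence of grids in a fixed interval, with mesh tending to zero. By Theorem 1 and Lemma 3, each grid carries a vector $\mathbf r$ with $N(\mathbf r)\le M$ and $\mathcal E(\mathbf r)\le\mathrm{MSEP}_a$, supported on adjacent points $\eta_0<\dots<\eta_M$. Along a subsequence these points converge to a common limit $\theta$.

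Since $N(\mathbf r)\le M$, two neighboring coefficients, say those at $\eta_l$ and $\eta_{l+1}$, have a nonnegative product. Thus $V'\mathbf r$ lies in the span $S$ of $M$ vectors: a convex combination of $\boldsymbol\varphi(\eta_l)$ and $\boldsymbol\varphi(\eta_{l+1})$, and the remaining $\boldsymbol\varphi(\eta_j)$.

The exterior product of these $M$ vectors, taken in order, is a convex combination of two products $\boldsymbol\varphi(\eta_{j_1})\wedge\dots\wedge\boldsymbol\varphi(\eta_{j_M})$ with increasing wavelengths. Each of these equals a positive Vandermonde determinant times the exterior product of the divided differences of $\boldsymbol\varphi$ of orders $0,\dots,M-1$. In both cases the latter product converges to

$$\bigwedge_{j=0}^{M-1}\boldsymbol\varphi^{(j)}(\theta)/j!$$

This limit is nonzero and represents the $M$-dimensional space $\{(h(t_i))_i:h\in\mathcal H_\theta\}$. Hence $S$ converges to that space, and

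$$\mathrm{MSEP}_a\ge\min_{h\in\mathcal H_\theta}\sum_ic_i\,(h(t_i)-\delta_{i0})^2\ge c_0\,(1-\tau(\theta))$$

Dividing by $c_0=\mathrm{Var}(y)$ proves the lemma. □

For the rest of this section the bands are equally spaced:

$$t_i=i/\rho,\qquad -K\le i\le K \tag{9}$$

Thus $k=2K$, and $\rho$ is the number of bands per standard deviation of a band.

**Theorem 4**

Assume (4) and (9), with uncorrelated concentrations and $c_i\ge c_0$. For every set of wavelengths, every TN pretreatment and every $\sigma\ge0$,

$$R_a^2\le2\max\left\{\frac{2a+1}{K+1},\ \frac{\sqrt{2a+1}}{\rho}\right\}$$

**Proof**

Let $\ell=\min(K,\lfloor\rho\sqrt{2a+1}\rfloor)$. If $\ell=0$ the bound exceeds one, so assume $\ell\ge1$. Put $d=\lceil\ell^2/(2\rho^2)\rceil$.

For $h\in\mathcal H_\theta$ we can write $h(i/\rho)=Q(i)e^{\theta i/\rho}e^{-i^2/(2\rho^2)}$, with $Q$ a polynomial of degree at most $2a-2$. Set

$$f(i)=Q(i)\,e^{\theta i/\rho}\,(1-i^2/\ell^2)^d$$

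Then $f(0)=h(0)$ and $|f(i)|\le|h(i/\rho)|$ for $|i|\le\ell$. Moreover, $f$ belongs to the shift-invariant space $\mathcal F$ of products of $e^{\theta i/\rho}$ with polynomials of degree at most $2a-2+2d$. This space has dimension $2a-1+2d\le2(2a+1)$.

Following Reference [13], let $\Pi$ be the orthogonal projector onto the restriction of $\mathcal F$ to $\{0,\dots,\ell\}$. Testing with the shifted function $f(\cdot-j)$, where $0\le j\le\ell$ and $h(0)\neq0$, gives

$$\Pi_{jj}\ge\frac{f(0)^2}{\sum_{|i|\le\ell}f(i)^2}\ge\frac{h(0)^2}{\sum_ih(t_i)^2}$$

Summing over $j$ yields $(\ell+1)\tau(\theta)\le\mathrm{tr}\,\Pi\le2(2a+1)$. Since $\ell+1\ge\min(K+1,\rho\sqrt{2a+1})$, Lemma 4 completes the proof. □

### 5.3. The sharp constant

Let all concentration variances be equal. Denote by $R^2_*(a,\rho,K)$ the supremum of $R_a^2$ over all finite sets of wavelengths, all TN pretreatments and all $\sigma\ge0$. Put

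$$\kappa_a=\frac{2\,\Gamma(a+\frac12)}{\pi\,\Gamma(a)}$$

so that $\kappa_a\sim2\sqrt a/\pi$ as $a\to\infty$.

**Theorem 5**

Assume (4) and (9), with uncorrelated concentrations of equal variance. Suppose that $\Delta=\pi\rho-2\sqrt{a-1}\ge2$, and let $\varepsilon=2/(e^{\Delta^2}-1)$. Then

$$\frac{\kappa_a}{(1+\varepsilon)\rho}\ \le\ \inf_KR^2_*(a,\rho,K)\ \le\ \limsup_{K\to\infty}R^2_*(a,\rho,K)\ \le\ \frac{\kappa_a}{(1-\varepsilon)\rho}$$

**Proof**

Put $M=2a-1$. Write $\tau_K$ for the quantity (8), and $\tau_\infty$ for the same quantity with the sum taken over all integers.

*Step 1: the continuous problem.* Let $\chi_j$ be the orthonormal Hermite functions and let $A=\sum_{j<M}\chi_j^2$. The maximum of $h(0)^2/\int h^2$ over $\mathcal H_\theta$ is $A(-\theta)$. We maximize $A$ by a classical argument of Sonin type [14]. In this step a prime denotes a derivative.

The relations

$$\chi_j'=-t\chi_j+\sqrt{2j}\,\chi_{j-1}=t\chi_j-\sqrt{2j+2}\,\chi_{j+1}$$

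make the sum for $A'$ telescope, giving

$$A'=-\sqrt{2M}\,\chi_M\chi_{M-1}=-\chi_M\chi_M'-t\chi_M^2$$

Let $F=(\chi_M')^2+(2M+1-t^2)\chi_M^2$. The equation $\chi_M''=(t^2-2M-1)\chi_M$ gives $F'=-2t\chi_M^2$, so $F$ is largest at $0$. Comparing derivatives and limits at infinity gives $2A=F-\chi_M^2$. Since $M$ is odd, $\chi_M(0)=0$. Therefore

$$\max_tA(t)=A(0)=M\chi_{M-1}(0)^2=\frac{2a-1}{4^{a-1}\sqrt\pi}\binom{2a-2}{a-1}=\kappa_a \tag{10}$$

*Step 2: from the integral to the sum.* We claim that for all $\theta$ and all $h\in\mathcal H_\theta$,

$$\left|\frac1\rho\sum_{i\in\mathbb Z}h(i/\rho)^2-\int h^2\right|\le\varepsilon\int h^2 \tag{11}$$

We first bound the modulus of the Fourier transform of $h^2$. It is unchanged by translation, so for this purpose we may take $\theta=0$. The unitary Fourier transform of $h$ is then $\hat h(\eta)=Q(\eta)e^{-\eta^2/2}$, where $Q$ is a complex polynomial of degree at most $2a-2$.

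On these polynomials, with weight $e^{-\eta^2}$, differentiation has norm $2\sqrt{a-1}$, as is seen in the Hermite basis. Translation is the exponential of differentiation. Hence, for $s\ge0$, the $L^2$ norms satisfy

$$\|e^{\pm s\eta}\hat h\|^2=e^{s^2}\int|Q(\eta\pm s)|^2e^{-\eta^2}d\eta\le e^{s^2+4s\sqrt{a-1}}\,\|h\|^2$$

Plancherel's identity and the Cauchy–Schwarz inequality now give, for $\zeta>0$,

$$\left|\int h(t)^2e^{-\mathrm i\zeta t}dt\right|\le\int|\hat h(\eta+\zeta)|\,|\hat h(\eta)|\,d\eta\le e^{-s\zeta+s^2+4s\sqrt{a-1}}\,\|h\|^2$$

For $\zeta=2\pi\rho n$ with $n\ge1$, choose $s=\pi\rho n-2\sqrt{a-1}\ge n\Delta$. The exponent is then $-s^2$. By Poisson summation, the left side of (11) is at most $2\sum_{n\ge1}e^{-n^2\Delta^2}\|h\|^2\le\varepsilon\|h\|^2$, as claimed.

Combining (10) and (11), we obtain

$$\sup_\theta\tau_\infty(\theta)\le\frac{\kappa_a}{(1-\varepsilon)\rho},\qquad \tau_\infty(0)\ge\frac{\kappa_a}{(1+\varepsilon)\rho} \tag{12}$$

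*Step 3: the upper bound.* As $K\to\infty$, the discrete Gram matrices of the functions $\chi_j(\cdot-\theta)$, $j<M$, converge uniformly for bounded $\theta$. Their limits are uniformly positive definite by (11). Hence $\tau_K\to\tau_\infty$ uniformly on bounded sets.

To treat large $|\theta|$, we use the fact that the $M$th finite difference of $P$ vanishes. This gives

$$|h(0)|\le\sum_{i=1}^M\binom Mi e^{t_i^2/2-|\theta|t_i}\,|h(\pm t_i)|$$

where the sign is that of $\theta$. Thus $\tau_K(\theta)\to0$ as $|\theta|\to\infty$, uniformly in $K\ge M$. The upper bound follows from Lemma 4 and (12).

*Step 4: attainment.* Take $\sigma=0$, $W=I$ and the $2a-1$ wavelengths $j\eta$, $|j|\le a-1$, where $\eta>0$. The even vectors form a space of dimension $a$. As in the proof of Theorem 3, PLS with $a$ latent variables therefore minimizes $\mathcal E$ on these wavelengths.

As $\eta\to0$, divided differences of the vectors $\boldsymbol\varphi(j\eta)$ converge to a spanning set of $\{(h(t_i))_i:h\in\mathcal H_0\}$. Hence $R_*^2\ge\tau_K(0)\ge\tau_\infty(0)$ for every $K$, and (12) gives the lower bound. □

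Fix $0<\gamma<1$. For $a$ close to $\pi^2\gamma^2\rho^2/4$, the number $\Delta$ is close to $\pi(1-\gamma)\rho$, so $\varepsilon\to0$ as $\rho\to\infty$. Since $R_*^2$ is nondecreasing in $a$, the least number of latent variables that can explain the fraction $\gamma$ is

$$a=\left(\frac{\pi^2}{4}+o(1)\right)\gamma^2\rho^2 \tag{13}$$

as first $K$ and then $\rho$ tend to infinity.

The wavelengths in Step 4 nearly coincide and would strongly amplify noise. They show that the constant cannot be improved, but are not a practical recommendation.

## 6. EXAMPLES

### 6.1. A chain of interferences

Suppose that the spectra are nonnegative and linearly independent, and that each overlaps its immediate neighbors and no others. They may have any shape and any number of peaks. Then $G$ is positive definite and tridiagonal with positive off-diagonal entries, and is therefore oscillatory [8].

If the concentrations are uncorrelated and the analyte is at one end of the chain, Theorem 2 gives $m=k+1$ for all variances and noise levels. The three-component example of Reference [1, Section 6.2] is the case $k=2$. The wavelength selection used there saves a latent variable by cutting the chain.

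### 6.2. A crowded spectral region

Take the setting of Theorem 5 with $\rho=5$. For $a\le40$ we have $\varepsilon<10^{-4}$. The theorem gives the following values for the best attainable explained variance as $K\to\infty$.

| Latent variables $a$ | 1 | 10 | 39 | 40 |
|---|---|---|---|---|
| $\kappa_a/\rho$ | 0.113 | 0.398 | 0.793 | 0.803 |

For large $K$, no selection of wavelengths lets ten latent variables explain 40% of the variance, and 80% requires 40 of them. Yet for each finite $K$, noise-free spectra at $2K+1$ wavelengths determine the analyte exactly.

### 6.3. The role of the assumptions

Some condition on the covariance is necessary. For any linearly independent spectra, the choice $C=G^{-1}$ gives $m=1$ by (3).

Nonnegativity and overlap of the spectra are also insufficient on their own. Give each component unit absorbance at a wavelength of its own and at one wavelength shared by all. With $C=I$ we have $GC=I+\mathbf 1\mathbf 1'$, so $m=2$ for every $k\ge1$.

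## 7. SUMMARY

We have proved converses to the bound of $k+1$ latent variables under Beer's law. For linearly independent, strictly totally positive spectra and a totally nonnegative concentration covariance, the bound can be lowered to $1+\max(k_-,k_+)$ and no further. Before that point the error of PLS is limited by the number of sign changes available to its regression vector. This leads to the comparison with $2a$ adjacent wavelengths and, for equally spaced Gaussian bands, to the sharp law (13).

The results concern population PLS with noise that is white after pretreatment. They do not cover derivative filters, the negative correlations caused by closure, or general Lorentzian and multi-peak spectra outside the hypotheses of Theorem 2. Lower bounds that are uniform over wavelength selection in those settings would need further ideas.
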